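# Spurious random effects under Global-Local priors for the errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fúquene-Patiño and Adair (2023) model the completeness of death registration with Global-Local (GL) priors on both the country effects and the errors. They prove that the effects are shrunk to zero when their global precision tends to infinity. We show that this guarantee does not carry over to the full posterior, where that precision is learned. We work with a balanced panel of $n\ge3$ years and let the number of countries grow.

Suppose the data have equal variances and no country effects, and the prior for the effects has finite variance given its global scale. Then *every* proper nondegenerate local prior for the errors keeps the estimated effects away from zero. For the Half-Cauchy error prior with normal or Laplace effects, the limiting average shrinkage factor is $(2+o(1))/n$ as $n$ grows. That error prior also fails with the horseshoe when $n\ge7$. For effects with tail index $\alpha<2$, every error prior with a density and mild moment conditions fails for some distribution of the true variances, with the possible exception of a stable law.

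Among the improper priors $\sigma^{a-1}d\sigma$ on the error standard deviations, $0<a\le2$, exactly one always distinguishes the presence of effects from their absence. It is $a=\alpha$, where $\alpha=2$ for finite variance. For $\alpha<2$ this uses a monotonicity condition that the horseshoe satisfies.

**Keywords:** Global-Local priors, Linear mixed models, Posterior inconsistency, Shrinkage factor, Stable laws, Riesz kernels.

## 1. Introduction

The completeness of death registration can be predicted from a few demographic covariates by a linear mixed model with one random effect per country (Adair and Lopez, 2018). The covariates may explain some countries almost entirely, and yearly fluctuations are much larger in some countries than in others. To accommodate both features, Fúquene-Patiño and Adair (2023), hereafter FA, give each country a local scale for its effect and another for its errors.

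Two theorems support their proposal. Part (i) of their Theorem 2.1 says that a country's shrinkage factor concentrates at zero as the global precision $\phi$ of the effects tends to infinity. Their Theorem 3.1 admits any proper priors for the scales. In practice $\phi$ is not chosen by the analyst. The natural improvement of the first theorem would therefore say that the posterior sends $\phi$ to infinity, and removes the effects, whenever there is no unexplained variability between countries.

Related results are encouraging. Tang et al. (2018) and Bhadra and Polson (2026) analyse GL random effects with known error variances. Van der Pas et al. (2017) show that the global scale of the horseshoe can be learned when the error variance is known. Bandyopadhyay and Ghosh (2026) allow an unknown variance for each unit, but tune the global scale using the true sparsity. These results do not cover a learned global scale together with local error scales.

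That combination is an incidental parameter problem in the sense of Neyman and Scott (1948). The closest general theory is that of Arellano and Bonhomme (2009). They show that integrating individual parameters against a misspecified distribution typically leaves a bias of order $1/n$, and they characterize the priors that remove its leading term. In a different Gaussian model, Finocchio and Schmidt-Hieber (2020) prove that i.i.d. priors on nuisance means make the posterior of a variance inconsistent for suitably chosen means.

We obtain exact conclusions at fixed $n$. For effects with finite prior variance, the improvement above is false for every proper nondegenerate local error prior. One example, ordinary Gaussian regression, refutes it for all of them. We extend the obstruction to heavy-tailed effects and identify improper priors that remove it exactly.

Section 2 describes the model and states the negative results. Section 3 gives the improper priors, and Section 4 measures the failure for long panels. Section 5 discusses limitations. The proofs are collected in Section 6, after the references.

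## 2. Methodology

### 2.1. The model and the data

The model of FA with $n$ years for each country is

$$
y_{ij}=\boldsymbol x_{ij}^{\mathsf T}\boldsymbol\beta+u_i+\epsilon_{ij},\qquad
u_i\sim \mathrm N\Big(0,\frac1{\omega_i\phi}\Big),\qquad
\epsilon_{ij}\sim \mathrm N\Big(0,\frac1{\lambda_i\tau}\Big),
\tag{2.1}
$$

for $i\le m$ and $j\le n$. The prior on $\boldsymbol\beta\in\mathbb R^p$ is flat. The local precisions $\lambda_i$ and $\omega_i$ are i.i.d. from proper priors $\pi_\lambda$ and $\pi_\omega$ on $(0,\infty)$. The global precisions $\tau$ and $\phi$ have proper, positive densities that do not depend on $m$. All these parameters are independent a priori.

The shrinkage factor, its posterior average and the estimated effect are

$$
\gamma_i=\frac{\lambda_i\tau}{\lambda_i\tau+\omega_i\phi/n},\qquad
\bar\gamma_m=\frac1m\sum_{i=1}^mE(\gamma_i\mid \boldsymbol y),\qquad
\hat u_i=E\{\gamma_i(\bar y_i-\bar{\boldsymbol x}_i^{\mathsf T}\boldsymbol\beta)\mid\boldsymbol y\}.
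$$

Put $W=1/\omega$. We say that $\pi_\omega$ has **index 2** if $EW<\infty$. It has **index** $\alpha\in(0,2)$ if $x^{\alpha/2}P(W>x)$ has a finite positive limit as $x\to\infty$. Table 1 lists the priors used by FA. For the errors they use $\pi_\lambda(x)=(1+x)^{-2}$, and we follow them in calling it Half-Cauchy.

| Prior for the effects | Law of $W$ | Index |
|---|---|---|
| Normal (common scale) | $W=1$ | 2 |
| Laplace | standard exponential | 2 |
| Horseshoe (Carvalho et al., 2010) | square of a standard Cauchy variable | 1 |
| Local Student-t, $\nu\in\{1,\dots,30\}$, $P(\nu=1)>0$ | $\nu/\chi^2_\nu$ | 1 |

*Table 1. Priors for the random effects and their indices.*

Throughout, $n\ge3$ and $n>p$. The data are generated by

$$
\boldsymbol y_i=\boldsymbol X_i\boldsymbol\beta_0+\sqrt{\rho_i/n}\;\zeta_i\boldsymbol 1_n+\sigma_i\boldsymbol Z_i .
\tag{2.2}
$$

Countries are i.i.d., and the following ingredients are independent:

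- The $n\times p$ matrix $\boldsymbol X_i$ is bounded, has rank $p$, and has first column $\boldsymbol 1_n$.
- The variable $\zeta_i$ and the vector $\boldsymbol Z_i$ are standard normal.
- The variance $\sigma_i^2$ has a law $H$ with compact support in $(0,\infty)$.
- The variable $\rho_i\ge0$ has finite mean.

There are *no country effects* if $\rho_i=0$ almost surely. The data are *homogeneous* if, in addition, $H$ is a point mass.

The posterior **retains** the random effects if there are constants $c>0$ and $\Phi<\infty$ such that, almost surely, for all large $m$,

$$
P(\phi>\Phi\mid\boldsymbol y)\le e^{-cm},\qquad \bar\gamma_m\ge c,\qquad \frac1m\sum_{i=1}^m\hat u_i^2\ge c .
$$

It **discards** them if, almost surely, $P(\phi>\Phi\mid\boldsymbol y)\to1$ for every $\Phi$, $\bar\gamma_m\to0$ and $m^{-1}\sum\hat u_i^2\to0$.

### 2.2. Random effects produced by the local scales of the errors

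**Theorem 2.1.** *Fit model (2.1) to data from (2.2).*

*(i) Let $\pi_\omega$ have index 2 and let the data be homogeneous. If $\pi_\lambda$ is a point mass, the posterior discards the random effects. For every other proper $\pi_\lambda$, it retains them.*

*(ii) Let $\pi_\omega$ have index 1, let $\pi_\lambda$ be Half-Cauchy, and let $n\ge7$. For homogeneous data, the posterior retains the random effects.*

*(iii) Let $\pi_\omega$ have index $\alpha<2$. Let $\pi_\lambda$ have a density, with $E\lambda^{\alpha/2}<\infty$ and $E|\log\lambda|<\infty$. Suppose that $1/\lambda$ is not positive stable of index $\alpha/2$, that is, $Ee^{-z/\lambda}$ is not of the form $\exp(-cz^{\alpha/2})$. Then there is an $H$ for which the posterior retains the random effects although there are no country effects.*

*Proof.* See Section 6.3. ∎

The two regressions of FA have $p=6$ and $p=7$, so $n>p$ gives $n\ge7$. Parts (i) and (ii) therefore cover their Half-Cauchy error prior with every row of Table 1. For the horseshoe, the exception in (iii) is a Gamma prior for $\lambda$ with shape $1/2$.

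Part (i) rests on an identity. Let $f$ be the best-fitting error density of a country in the model without effects, and let $f_*$ be the true normal density. Then

$$
E\,\frac{\nabla^2 f}{f}=E\,\|\nabla\log f-\nabla\log f_*\|^2 .
\tag{2.3}
$$

The left side is proportional to the first-order gain in expected log-likelihood from a small between-country variance. The right side is positive as soon as $f$ is a nontrivial mixture.

## 3. Prior formulation and computation

Now remove $\tau$, and give the error standard deviations independent improper priors

$$
\pi(\sigma)\propto\sigma^{a-1},\qquad 0<a\le2 .
\tag{3.1}
$$

In a Gibbs sampler, the updates of $\tau$ and $\lambda_i$ are replaced by a single draw for each country. Its error precision has a Gamma full conditional with shape $(n-a)/2$ and rate $\frac12\sum_j(y_{ij}-\boldsymbol x_{ij}^{\mathsf T}\boldsymbol\beta-u_i)^2$.

Let $g$ be the density of $U=\sqrt W\,\zeta$, where $\zeta$ is standard normal and independent of $W$. When $\alpha<2$ we assume that

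$$
u^{1+\alpha}g(u)\ \text{ is nondecreasing on }(0,\infty).
\tag{3.2}
$$

The horseshoe satisfies (3.2), since its density is $g(u)=\pi^{-1}E\{|\zeta|/(\zeta^2+u^2)\}$.

**Theorem 3.1.** *Let $\pi_\omega$ have index $\alpha\in(0,2]$, and assume (3.2) if $\alpha<2$. Under (3.1), the posterior is almost surely proper for $m\ge2p+3$. Moreover, the following hold for every $H$.*

*(i) If $a<\alpha$, the posterior retains the random effects when there are no country effects.*

*(ii) If $a=\alpha$, it discards them when there are no country effects, and retains them whenever $P(\rho_i>0)>0$.*

*(iii) If $a>\alpha$, there is $\rho_*>0$ such that it discards them whenever $\rho_i$ is a constant in $[0,\rho_*]$.*

*Proof.* See Section 6.4. ∎

Within (3.1), normal and Laplace effects must thus be paired with a flat prior on each error variance. The horseshoe must be paired with a flat prior on each error standard deviation.

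Both priors are familiar for a single variance component (Gelman, 2006). Their marginal densities are Stein's (1981) harmonic function $|r|^{2-n}$ and the Riesz kernel $|r|^{1-n}$. The proof uses the classical fact that $|r|^{\alpha-n}$ is $\alpha$-harmonic away from the origin (Landkof, 1972), which we rederive in the form needed.

## 4. Results: the size of the shrinkage factor

The next theorem gives the size of the failure in Theorem 2.1(i). The order $1/n$ agrees with the expansions of Arellano and Bonhomme (2009). The constant is the same throughout the stated class of priors.

**Theorem 4.1.** *Fit (2.1) with normal or Laplace effects to homogeneous data. Suppose that $\log(1/\lambda)$ has a positive, continuously differentiable density $b$ with a unique maximizer, and that $(\log b)'$ is bounded. For every $\varepsilon>0$ and all sufficiently large $n$, almost surely,*

$$
\frac{2-\varepsilon}{n}\le\liminf_{m\to\infty}\bar\gamma_m\le\limsup_{m\to\infty}\bar\gamma_m\le\frac{2+\varepsilon}{n}.
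$$

*Proof.* See Section 6.5. ∎

The assumptions hold for every Beta-Prime error prior, including the Half-Cauchy. Additional countries cannot lower this floor, whereas additional years can.

## 5. Concluding remarks and discussion

The priors for the errors and for the effects cannot be chosen separately. With finite-variance effects, no proper nondegenerate local error prior recognizes homogeneous data. Within the family (3.1), the tail of the prior for the effects determines the prior for the errors.

The results have several limits. They concern balanced panels as $m\to\infty$, and they do not suggest that the country effects in the death registration data are spurious. Theorem 3.1 concerns the presence of effects rather than consistent estimation of their variance. We have not computed the size of the failure for the horseshoe. Finally, we do not know whether the stable prior excepted in Theorem 2.1(iii) discards absent effects for every $H$.

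## 6. Proof of Theorems

The letters $c$ and $C$ denote positive constants that may change from line to line. Put

$$
V=1/\lambda,\qquad t=1/\tau,\qquad \delta=n/\phi,\qquad \mathbf e=\boldsymbol 1_n/\sqrt n .
$$

The error variance in the model is $v=tV$, and $\gamma=\delta W/(v+\delta W)$. For $r\in\mathbb R^n$, write $r_1=r\cdot\mathbf e$ and $r_\perp=r-r_1\mathbf e$.

Let $N_v$ be the density of $\mathrm N(0,vI_n)$, and let $G$ be the prior of $v$ given $t$. Define

$$
f_t=\int N_v\,G(dv),\qquad F_{t,\delta}(r)=Ef_t(r-\sqrt\delta\,U\mathbf e),\qquad
L(\theta)=E\log F_{t,\delta}(\boldsymbol y_1-\boldsymbol X_1\boldsymbol\beta),
$$

where $\theta=(\boldsymbol\beta,t,\delta)\in\Theta=\mathbb R^p\times(0,\infty)\times[0,\infty)$. Thus $F_{t,\delta}$ is the marginal likelihood of one country.

Under (3.1) the coordinate $t$ is absent and $G(dv)\propto v^{a/2-1}dv$. We then normalize $G$ so that $f(r)=|r|^{a-n}$.

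### 6.1. Concentration of the posterior

The first lemma adapts the arguments of Wald (1949) and Berk (1966). Write $\Gamma_i(\theta)=E(\gamma_i\mid\boldsymbol y_i,\theta)$.

**Lemma 6.1.** *The posterior is almost surely proper for $m\ge2p+3$. For each $(t,\delta)$, the function $L$ is maximized only at $\boldsymbol\beta=\boldsymbol\beta_0$. The set $\mathcal M$ of global maximizers of $L$ is nonempty and compact.*

*If $\delta>0$ throughout $\mathcal M$, the posterior retains the random effects. If $\delta=0$ throughout $\mathcal M$, it discards them. Almost surely, all limit points of $\bar\gamma_m$ lie between the minimum and the maximum of $E\Gamma_1$ on $\mathcal M$.*

*Proof.* Let $D$ be the distance from $\boldsymbol y_1$ to the column space of $\boldsymbol X_1$. Since $D^2/\sigma_1^2\sim\chi^2_{n-p}$, we have $E|\log D|<\infty$. For $r=\boldsymbol y_1-\boldsymbol X_1\boldsymbol\beta$ we always have $|r_\perp|\ge D$.

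Uniformly in $t$, $f_t(r)\le C|r|^{-k}$, with $k=n$ under (2.1) and $k=n-a\ge1$ under (3.1). For $\delta>0$, the density of $\sqrt\delta U$ is symmetric and unimodal, hence at most $1/(2|u|)$ at $u$. Splitting at $|u-r_1|=|r_1|/2$ gives $E|r_1-\sqrt\delta U|^{-1/2}\le C|r_1|^{-1/2}$. Therefore, uniformly in $(t,\delta)$,

$$
F_{t,\delta}(r)\le CD^{1/2-k}|r|^{-1/2}\le CD^{-k}.
\tag{6.1}
$$

By dominated convergence and (6.1), the likelihood of one country is continuous in $\theta$ and tends to zero as $\theta$ leaves compact sets. Restricting the mixing variables to a compact set gives $\log F_{t,\delta}(r)\ge-C(1+|\boldsymbol y_1|^2)$, locally uniformly in $\theta$. Hence $L$ is finite and continuous. By Fatou's lemma, it tends to $-\infty$ as $\theta$ leaves compact sets.

The function $F_{t,\delta}$ is strictly decreasing in each of $|r_1|$ and $|r_\perp|$. Given $(\boldsymbol X_1,\sigma_1,\rho_1)$, the components $r_1$ and $r_\perp$ are independent isotropic normals, and they are centred when $\boldsymbol\beta=\boldsymbol\beta_0$. Any other $\boldsymbol\beta$ makes both norms stochastically larger, and at least one strictly so. This proves the assertions about the maximizers.

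By (6.1), the prior multiplied by the first $2p+3$ likelihood factors is almost surely a measure that integrates $1+|\boldsymbol\beta|$. The remaining factors are bounded in $\theta$, which gives propriety.

Let $O\supset\mathcal M$ be open, and choose $\eta>0$ with $\sup_{O^c}L<\max L-3\eta$. Work in the one-point compactification of $\Theta$. By monotone convergence and compactness, $O^c$ is covered by finitely many sets, each satisfying $E\sup\log F<\max L-2\eta$. Some neighbourhood of a point of $\mathcal M$ satisfies $E\inf\log F>\max L-\eta$. Applying the strong law to these finitely many variables gives, almost surely for large $m$,

$$
E\{(1+|\boldsymbol\beta|)\mathbf 1(\theta\notin O)\mid\boldsymbol y\}\le e^{-\eta m/2}.
$$

This yields the statements about $\phi$, and also $E(|\boldsymbol\beta-\boldsymbol\beta_0|\mid\boldsymbol y)\to0$.

The functions $\Gamma_i$ are bounded, continuous, and positive exactly when $\delta>0$. The uniform strong law on compact neighbourhoods of $\mathcal M$ gives the statements about $\bar\gamma_m$.

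Finally, put $z_i=\bar y_i-\bar{\boldsymbol x}_i^{\mathsf T}\boldsymbol\beta_0$ and $\hat\gamma_i=E(\gamma_i\mid\boldsymbol y)$. Then $\hat u_i=z_i\hat\gamma_i+o(1)$ uniformly in $i$. For every $K>0$,

$$
K\Big(\bar\gamma_m^2-\frac1m\sum\mathbf 1(z_i^2<K)\Big)\le\frac1m\sum z_i^2\hat\gamma_i^2\le K\bar\gamma_m+\frac1m\sum z_i^2\mathbf 1(z_i^2>K).
$$

Take $K$ small in the first case of the lemma and large in the second. ∎

### 6.2. The slope at $\delta=0$

Fix $t$, and write $f=f_t$ and $R_\delta=F_{t,\delta}/f$. Let $\langle h\rangle=f(r)^{-1}\int h(v)N_v(r)G(dv)$ be the posterior mean of $h(v)$ given $r$ when $\delta=0$.

If $\alpha=2$, let $\mathcal A_{\mathbf e}f=\partial_{\mathbf e}^2f$. If $\alpha<2$, let

$$
\mathcal A_{\mathbf e}f(r)=\int_0^\infty\{f(r+u\mathbf e)+f(r-u\mathbf e)-2f(r)\}\,u^{-1-\alpha}du .
$$

Let $\mathcal Af$ be the average of $\mathcal A_{\mathbf e}f$ over all unit vectors $\mathbf e$. As $f$ is radial, this is also the average over the direction of $r$. For $\alpha=2$, $\mathcal Af=\nabla^2f/n$.

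**Lemma 6.2.** *Let $\pi_\omega$ have index $\alpha$. Then*

$$
\log R_\delta\ge-C\delta^{\alpha/2}\langle v^{-\alpha/2}\rangle .
\tag{6.2}
$$

*If $r$ has a density and $E\langle v^{-\alpha/2}\rangle<\infty$, then*

$$
\liminf_{\delta\downarrow0}\delta^{-\alpha/2}E\log R_\delta(r)\ge c\,E(\mathcal A_{\mathbf e}f/f).
\tag{6.3}
$$

*For $\alpha<2$ and $r\ne0$,*

$$
\mathcal Af(r)=c\iint\{N_{v+s}(r)-N_v(r)\}\,s^{-1-\alpha/2}\,ds\,G(dv).
\tag{6.4}
$$

*Proof.* The centred normal density with covariance $vI+\delta W\mathbf e\mathbf e^{\mathsf T}$ is at least $(1+\delta W/v)^{-1/2}N_v$. Also

$$
E\log(1+xW)=\int_0^\infty\frac{xP(W>w)}{1+xw}\,dw\le Cx^{\alpha/2}.
$$

Jensen's inequality now gives (6.2).

Suppose $r_\perp\ne0$, and put $h(u)=f(r+u\mathbf e)+f(r-u\mathbf e)-2f(r)$. This function is smooth, bounded, even and eventually monotone, and $F_{t,\delta}(r)-f(r)=\frac12Eh(\sqrt\delta|U|)$. We claim that

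$$
\delta^{-\alpha/2}(F_{t,\delta}-f)\to c\,\mathcal A_{\mathbf e}f .
$$

For $\alpha=2$ this follows from $|h(u)|\le Cu^2$ and dominated convergence. For $\alpha<2$, conditioning on $\zeta$ shows that $u^\alpha P(|U|>u)$ is bounded and has a positive limit at infinity. The claim then follows by dominated convergence in $\int_0^\infty h'(u)P(\sqrt\delta|U|>u)\,du$ and integration by parts. Fatou's lemma, with the lower bound (6.2), gives (6.3).

When $G$ is a point mass at $v$, both sides of (6.4) are continuous and have Fourier transform $-c|\xi|^\alpha e^{-v|\xi|^2/2}$. On each side, the negative part of the integrand integrates to at most $Cv^{-\alpha/2}N_v(r)$, which is $G$-integrable. We may therefore integrate over $G$. ∎

From now on, $r=\boldsymbol y_1-\boldsymbol X_1\boldsymbol\beta_0$ is the true residual. The two lemmas give the following.

**Criterion.** Let $t$ maximize $L(\boldsymbol\beta_0,t,0)$. If $E\langle v^{-\alpha/2}\rangle<\infty$ and $E(\mathcal A_{\mathbf e}f/f)>0$, the posterior retains the random effects. Without country effects, $\mathcal A_{\mathbf e}$ may be replaced by $\mathcal A$.

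We use (6.4) for the mixing densities $\pi(v)=(1+v)^{-2}$ and $\pi(v)=v^{a/2-1}$. For these, integrate by parts in $s$, apply Fubini's theorem, and integrate by parts again. The boundary terms vanish, and

$$
\mathcal Af=-c\int_0^\infty N_v\,J'(v)\,dv,\qquad J(v)=\int_0^v\pi(w)(v-w)^{-\alpha/2}dw .
\tag{6.5}
$$

### 6.3. Proof of Theorem 2.1

**Part (i).** If $\pi_\lambda$ is a point mass, the true distribution belongs to the model at a unique parameter, which has $\delta=0$. Lemma 6.1 shows that the effects are discarded.

Otherwise, rescale so that $\sigma=1$, and let $t$ maximize $L(\boldsymbol\beta_0,t,0)$. Regard $f$ as a function of $S=|r|^2\sim\chi^2_n$, and put

$$
w(S)=\langle1/v\rangle=-2(\log f)'(S),\qquad\text{so that}\qquad w'=-\tfrac12(\langle v^{-2}\rangle-w^2)<0 .
$$

For $S\le1$, monotonicity and $f(S)\le CS^{-n/2}$ give

$$
Sw(S)/4\le\log f(S/2)-\log f(1)\le C\log(e/S).
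$$

As $n\ge3$, it follows that $Ew<\infty$. The same bound allows us to differentiate $E\log\{x^{-n/2}f(S/x)\}$ at its maximizer $x=1$. This gives

$$
E(Sw)=n .
\tag{6.6}
$$

Next,

$$
\nabla^2f/f=S\langle v^{-2}\rangle-nw=Sw^2-2Sw'-nw .
$$

Integration by parts against the $\chi_n^2$ density, as in Stein (1981) and Hyvärinen (2005), gives $E(-2Sw')=E\{(n-S)w\}$. The boundary terms vanish by the bound on $w$. Using (6.6) and $ES=n$,

$$
E(\nabla^2f/f)=E(Sw^2)-n=E\{S(w-1)^2\}>0 .
$$

This is (2.3), and the criterion applies.

**Part (ii).** Rescale so that a maximizing $t$ equals 1. Then $\pi(v)=(1+v)^{-2}$ and $S\sim s^2\chi^2_n$ for some $s>0$. Equation (6.6) is unchanged by rescaling.

Put $\kappa(v)=(v-1)/(v+1)$. Integrating $2v\,\partial_vN_v=(S/v-n)N_v$ by parts against $\pi(v)$ and against $v\pi(v)$ yields

$$
S\langle1/v\rangle=n+2\langle\kappa\rangle,\qquad n\langle v\rangle=S+2+2\langle\kappa\rangle .
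$$

By (6.6), $E\langle\kappa\rangle=0$. Since $\kappa(v)\le(v-1)/2$, we have $E\langle v\rangle\ge1$, and the second identity gives $s^2\ge(n-2)/n$.

By the monotone likelihood ratio property, $\langle\kappa\rangle$ increases with $S$. It is therefore negatively correlated with $1/S$, and

$$
E\langle1/v\rangle\le nE(1/S)=\frac n{(n-2)s^2}\le\frac{n^2}{(n-2)^2}\le\frac{49}{25}.
\tag{6.7}
$$

For $\alpha=1$, direct integration in (6.5) gives

$$
J(v)=\frac{\operatorname{arsinh}\sqrt v}{(1+v)^{3/2}}+\frac{\sqrt v}{1+v}.
$$

Thus $\mathcal Af/f=c\langle q\rangle$, where, with $x=\sqrt v$,

$$
q=-\frac{J'}{\pi}=\frac x2-\frac1x+\frac{3\operatorname{arsinh}x}{2\sqrt{1+x^2}} .
$$

The inequality $\operatorname{artanh}z\ge z+z^3/3$ at $z=x/\sqrt{1+x^2}$ shows that

$$
\sqrt{1+x^2}\,\operatorname{arsinh}x\ge\frac{4x}3-\frac{x}{3(1+x^2)}\ge\frac{4x}3-\frac16 .
$$

Consequently,

$$
\begin{aligned}
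4x^2(1+x^2)\Big(q-\frac12+\frac1{4v}-\frac54\kappa\Big)
&\ge2x^5-7x^4+6x^3+3x^2-4x+1\\
&=2x\big(x^2-2x+\tfrac12\big)^2+\big(x^2-2x+\tfrac34\big)^2+\tfrac32\big(x-\tfrac12\big)^2+\tfrac1{16}>0 .
\end{aligned}
$$

With (6.7), this gives $E\langle q\rangle\ge\frac12-\frac{49}{100}>0$. Inequality (6.7) also gives $E\langle v^{-1/2}\rangle<\infty$, so the criterion applies.

**Part (iii).** We construct $H$ by perturbing the prior itself. Take $t=1$, so that $G$ is the law of $V$, and put $\Lambda(z)=Ee^{-zV}$. Let

$$
\mathcal Bf=\partial_tf_t|_{t=1}=-(nf+r\cdot\nabla f)/2 ,
$$

which is integrable. Since $\|N_{v+s}-N_v\|_1\le C\min(1,s/v)$ and $EV^{-\alpha/2}<\infty$, formula (6.4) shows that $\mathcal Af$ is integrable too. With $z=|\xi|^2/2$, the Fourier transforms of $f$, $\mathcal Af$ and $\mathcal Bf$ are

$$
\Lambda(z),\qquad-cz^{\alpha/2}\Lambda(z),\qquad z\Lambda'(z).
$$

In particular, $\int\mathcal Af=\int\mathcal Bf=0$.

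Let $E_s$ denote expectation under $r\sim N_s$. Put $A(s)=E_s(\mathcal Af/f)$ and $B(s)=E_s(\mathcal Bf/f)$. Both are $G$-integrable with mean zero.

*Choice of the perturbation.* Fix a compact interval $K\subset(0,\infty)$ with $G(K)>0$. Suppose that $A=c_0+c_1B$ holds $G$-almost everywhere on $K$, for some real $c_0,c_1$. Then the radial function $(\mathcal Af-c_0f-c_1\mathcal Bf)/f$ has zero $E_s$-mean for a set of $s$ of positive Lebesgue measure. By analyticity and uniqueness of Laplace transforms, it vanishes almost everywhere.

Integrating against $f$ gives $c_0=0$. The Fourier transforms then give $-cz^{\alpha/2}\Lambda=c_1z\Lambda'$, which forces the excluded stable law.

Hence $A$ is not in the span of $1$ and $B$ in $L^1(G|_K)$. By the Hahn–Banach theorem there is $h$, supported on $K$ with $|h|\le1$, such that

$$
\int h\,dG=\int hB\,dG=0,\qquad\int hA\,dG>0 .
$$

Put $G_\varepsilon=(1+\varepsilon h)G$ for $0\le\varepsilon\le1/2$.

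*The best value of $t$ remains 1.* Choose $C_0$ with $|r|^nN_v(r)\le C_0$ for all $r$ and $v$, and set

$$
\ell_s(t,\delta)=E_s\log\{|r|^nF_{t,\delta}(r)/C_0\},\qquad Q_\varepsilon(t,\delta)=\int\ell_s(t,\delta)\,G_\varepsilon(ds).
$$

The factor $|r|^n/C_0$ does not affect comparisons between parameters. The function $\ell_s(t,0)$ is a smooth nonpositive function of $s/t$. It tends to $-\infty$ as $t\to0$ or $t\to\infty$, and its $t$-derivative at 1 is $B(s)$.

The value $Q_0(1,0)$ is finite. Up to a constant, it is minus the entropy of $\log|r|$ under $f$, and this variable has a bounded density and a finite first moment. By Pinsker's inequality,

$$
Q_0(1,0)-Q_0(t,0)\ge\tfrac12\|f-f_t\|_1^2\ge\tfrac12\{\Lambda(1)-\Lambda(t)\}^2\ge c\min(1,\log^2t).
$$

On each compact range of $t$, the condition $\int hB\,dG=0$ gives

$$
\int h(s)\{\ell_s(t,0)-\ell_s(1,0)\}\,G(ds)=O(\log^2t).
$$

Outside a fixed compact range of $t$, we have

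$$
Q_\varepsilon(t,0)\le\tfrac12Q_0(t,0)<\tfrac32Q_0(1,0)\le Q_\varepsilon(1,0).
$$

So $t=1$ maximizes $Q_\varepsilon(t,0)$ for all sufficiently small $\varepsilon$. Fix such an $\varepsilon>0$.

When the true variance has law $G_\varepsilon$,

$$
E\langle v^{-\alpha/2}\rangle\le2EV^{-\alpha/2}<\infty,\qquad E(\mathcal Af/f)=\varepsilon\int hA\,dG>0 .
$$

By (6.3), there is $\delta>0$ with

$$
Q_\varepsilon(1,\delta)>\max_tQ_\varepsilon(t,0).
\tag{6.8}
$$

*Truncation.* Define $Q^{(j)}$ by restricting the integral in $Q_\varepsilon$ to $[1/j,j]$. Then $Q^{(j)}(1,\delta)\to Q_\varepsilon(1,\delta)$. For large $j$, the functions $Q^{(j)}(\cdot,0)$ are continuous, have compact upper level sets, and decrease to $Q_\varepsilon(\cdot,0)$. By the nested compact set property, their maxima converge to its maximum.

Thus (6.8) holds for some $Q^{(j)}$. Let $H$ be the normalized restriction of $G_\varepsilon$ to $[1/j,j]$, and apply Lemma 6.1. ∎

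### 6.4. Proof of Theorem 3.1

Propriety is part of Lemma 6.1. Here $f(r)=|r|^{-k}$ with $k=n-a$. Also $\langle v^{-\alpha/2}\rangle=C|r|^{-\alpha}$, which has finite mean because $\alpha<n$.

For $\alpha=2$, we have $\nabla^2f=k(2-a)|r|^{-k-2}$. For $\alpha<2$, formula (6.5) holds with $J(v)=cv^{(a-\alpha)/2}$. In both cases,

$$
\mathcal Af\ \text{ is finite off the origin and has the sign of }\ \alpha-a .
\tag{6.9}
$$

The criterion now proves (i).

**Part (ii), with country effects.** Put $z=r_1/|r|$. By homogeneity, $\mathcal A_{\mathbf e}f/f=|r|^{-\alpha}\psi(z)$. For $\alpha=2$, $\psi(z)=k\{(k+2)z^2-1\}$. For $\alpha<2$,

$$
\psi(z)=\int_0^\infty\{(1+u^2+2uz)^{-k/2}+(1+u^2-2uz)^{-k/2}-2\}\,u^{-1-\alpha}du .
$$

In either case $\psi$ is even and strictly convex on $(-1,1)$, so it increases strictly with $|z|$. By (6.9), it has mean zero when the direction of $r$ is uniform.

Given $(|r|,\sigma,\rho)$, the true direction has density proportional to $e^{\eta z^2}$ with respect to the uniform law, where

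$$
\eta=\frac{\rho|r|^2}{2\sigma^2(\sigma^2+\rho)} .
\tag{6.10}
$$

The conditional mean of $\psi$ is therefore positive if $\rho>0$ and zero if $\rho=0$. The criterion applies.

**Part (ii), without country effects.** We treat all $a\ge\alpha$. Let $M(u)$ be the mean of $|o-u\mathbf e|^{-k}$ over unit vectors $o$. The mean of $R_\delta$ over the sphere of radius $|r|$ is $EM(x|U|)$, where $x=\sqrt\delta/|r|$.

By symmetry, $M(u)$ is also the mean of $f$ over a sphere of radius $u$ centred at a unit vector, and $M(u)=u^{-k}M(1/u)$. There are two cases.

- If $a=2$, then $f$ is harmonic off the origin, so $M(u)=\min(1,u^{-k})$.
- If $a<2$, then $f$ is subharmonic off the origin. So $M$ increases from 1 on $[0,1)$, and hence decreases to 0 on $(1,\infty)$.

In both cases there is $u_0\ge1$ such that, almost everywhere, $M\ge1$ below $u_0$ and $M\le1$ above $u_0$.

If $\alpha=2$, then $a=2$ and $EM(x|U|)\le1$. If $\alpha<2$, put $\tilde g(u)=u^{1+\alpha}g(u)$ and

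$$
I=2\int_0^\infty\{M(u)-1\}u^{-1-\alpha}du .
$$

This is the value of $\mathcal Af$ on the unit sphere, so $I\le0$ by (6.9). By (3.2) and the single sign change of $M-1$,

$$
EM(x|U|)-1=2x^\alpha\int_0^\infty\{M(u)-1\}u^{-1-\alpha}\tilde g(u/x)\,du\le I\,x^\alpha\tilde g(u_0/x)\le0 .
\tag{6.11}
$$

Hence $ER_\delta\le1$ when there are no country effects. For $\delta>0$, the positive function $R_\delta$ is not almost surely constant, since it tends to zero as $r\to0$ along any ray not parallel to $\mathbf e$. Jensen's inequality gives $E\log R_\delta<0$ for every $\delta>0$. By Lemma 6.1, the effects are discarded.

**Part (iii).** Now $\alpha<2$ and $I<0$. By (6.2),

$$
R_\delta-1\ge-\Xi,\qquad\text{where }\ \Xi=\min(1,Cx^\alpha).
$$

We first show that $EM(x|U|)\to0$ as $x\to\infty$. Outside $[1/2,2]$, the function $M$ is bounded, and it vanishes at infinity. On $[1/2,2]$ it is integrable, because $I$ is finite. The density of $x|U|$ tends to zero uniformly on that interval, because $ug(u)\le P(0<U<u)\to0$ as $u\downarrow0$.

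Combining this limit with (6.11), we obtain $c_*\in(0,1)$ such that

$$
EM(x|U|)-1\le-c_*\Xi\qquad\text{for all }x>0 .
$$

The density of the direction of $r$ is at most $e^\eta$, with $\eta$ as in (6.10). Apply this bound to the nonnegative function $R_\delta-1+\Xi$, and use $\log R_\delta\le R_\delta-1$. This gives

$$
E(\log R_\delta\mid\sigma,|r|)\le\{(1-c_*)e^\eta-1\}\,\Xi .
$$

Given $\sigma$, the first factor increases with $|r|$ and the second decreases. Hence

$$
E(\log R_\delta\mid\sigma)\le\{(1-c_*)E(e^\eta\mid\sigma)-1\}\,E(\Xi\mid\sigma).
$$

As $\rho\to0$, $E(e^\eta\mid\sigma)\to1$ uniformly on the support of $H$. This quantity does not involve $\delta$. So for all small $\rho$, we have $E\log R_\delta<0$ for every $\delta>0$, and Lemma 6.1 applies. ∎

### 6.5. Proof of Theorem 4.1

Take $\sigma=1$, and rescale $V$ so that $b$ is maximized at 0. Put $\mu=\log t$ and $K=1+\sup|(\log b)'|$. For both priors on the effects, $EW=1$.

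Let $z=r_1$ and $T=|r_\perp|^2$. Let $T'\sim\chi^2_{n-1}$ be independent of everything else, and put $x=\log(T/T')$. Write $\varphi(z;v)$ for the $\mathrm N(0,v)$ density. Substituting $v=T/T'$ in $F_{t,\delta}$ shows that $L(\boldsymbol\beta_0,t,\delta)$ equals, up to a constant depending only on $n$,

$$
L_n(\mu,\delta)=E\log E'\{b(x-\mu)\,\varphi(z;e^x+\delta W)\},
$$

where $E'$ integrates over $(T',W)$.

*Localization.* For all $\mu$, $\delta$ and $W$,

$$
-K|x|-z^2|e^{-x}-1|\le\log\frac{b(x-\mu)\,\varphi(z;e^x+\delta W)}{b(-\mu)\,\varphi(z;1+\delta W)}\le K|x|+z^2\min(1,|x|).
\tag{6.12}
$$

As $n\to\infty$, $x\to0$ in probability and $Ee^{j|x|}\to1$ for each fixed $j$. Jensen's inequality and dominated convergence then give

$$
L_n(\mu,\delta)\to\log b(-\mu)+E\log E'\varphi(z;1+\delta W),
$$

uniformly in $(\mu,\delta)$. The limit is continuous, tends to $-\infty$ at infinity, and is maximized only at $(0,0)$. So any maximizers $(\mu_n,\delta_n)$ of $L_n$ tend to $(0,0)$. By the proof of Theorem 2.1(i), $\delta_n>0$.

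*Posterior moments.* Let $\langle\cdot\rangle_\delta$ denote the posterior mean over $(v,W)$ given $r$, $\mu$ and $\delta\le1$.

The function $e^{Kx}b(x-\mu)\varphi(z;e^x+\delta W)$ increases with $x$. Hence, given $r$, the variable $1/v$ is stochastically smaller than $\chi^2_{n-1+2K}/T$.

In the Laplace case, the conditional density of $W$ given $(r,v)$ is at most $2\exp\{-w+(1+z^2)/(2v)\}$. This follows by restricting its normalizing integral to $w\le1$. Its $j$th moment is therefore at most $C_j\{1+(1+z^2)/v\}^j$.

In both cases, for every $j$,

$$
\limsup_{n\to\infty}\;E\sup_{\mu,\ \delta\le1}\big\langle(|z|+1/v+W)^j\big\rangle_\delta<\infty .
\tag{6.13}
$$

Suppose $n\to\infty$ and $(\mu,\delta)\to(0,0)$. By (6.12), the posterior density of $(T',W)$ relative to their law under $E'$ tends to 1 in probability. By Scheffé's lemma it tends to 1 in $L^1$. Together with (6.13), this allows us to compute the limits below by setting $v=1$ and drawing $W$ from its prior.

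*The two derivatives.* Put $\chi=\log\varphi(z;v+\delta W)$, and let primes on $\chi$ denote derivatives in $\delta$. Then

$$
\chi'=\frac W2\Big\{\frac{z^2}{(v+\delta W)^2}-\frac1{v+\delta W}\Big\},\qquad
\chi''=W^2\Big\{\frac1{2(v+\delta W)^2}-\frac{z^2}{(v+\delta W)^3}\Big\}.
$$

For large $n$, (6.13) permits differentiation under the expectation. As $n\to\infty$ and $(\mu,\delta)\to(0,0)$,

$$
\begin{aligned}
\partial_\delta^2L_n&=E\{\langle\chi''+\chi'^2\rangle_\delta-\langle\chi'\rangle_\delta^2\}\\
&\to EW^2\cdot E\Big\{\frac12-z^2+\frac{(z^2-1)^2}4\Big\}-\frac{E(z^2-1)^2}{4}=-\frac12 .
\end{aligned}
$$

At $\delta=0$, spherical symmetry gives $\partial_\delta L_n=E(\nabla^2f/f)/(2n)$. Use $\nabla^2N_v=2\partial_vN_v$, and integrate by parts against the prior density $b(\log v-\mu_n)/v$. Since $(\log b)'(0)=0$,

$$
n\,\partial_\delta L_n(\mu_n,0)=E\Big\langle\frac{1-(\log b)'(\log v-\mu_n)}v\Big\rangle_0\to1 .
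$$

The maximizer satisfies $\partial_\delta L_n(\mu_n,\delta_n)=0$. By the mean value theorem,

$$
0=\frac{1+o(1)}n-\Big(\frac12+o(1)\Big)\delta_n,\qquad\text{so}\qquad n\delta_n\to2 .
$$

At this maximizer,

$$
E\Gamma_1=\delta_n\,E\Big\langle\frac W{v+\delta_nW}\Big\rangle_{\delta_n}=\frac{2+o(1)}n .
$$

This holds along every sequence of maximizers. The last assertion of Lemma 6.1 completes the proof. ∎
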